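\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Almost Sure Escape from Degenerate Saddles, and Linear Convergence for General Holomorphic Architectures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly initialized gradient descent avoids saddles that have negative curvature. Neural networks also have degenerate saddles, about which this classical theorem says nothing. We prove that gradient flow and gradient descent on a real analytic function almost surely avoid saddles of any order of degeneracy, provided that the small eigenvalues of the Hessian cancel to first order near the saddle. We then show that, for almost all labels, this cancellation holds at every degenerate saddle of every network that is holomorphic in its complex weights. Consequently, if the tangent kernel of such a network is invertible at a single point, almost every trajectory that stays in a compact set converges linearly to zero loss. No noise, regularization or special initialization is used, and the condition on the kernel is necessary. Compactness cannot be dropped in general. We prove it for gradient flow on quadratic networks and on deep single-channel polynomial convolutional networks, obtaining unconditional convergence at their exact interpolation thresholds.
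\end{abstract}

\noindent\textbf{Keywords:} gradient flow, degenerate saddles, linear convergence, complex-valued networks

\section{Introduction}

Can a single theorem guarantee that gradient training fits the data, for any architecture and almost any initialization, as soon as there are as many parameters as equations? Jakhmola \cite{jakhmola} proposed such a statement for networks with $P$ parameters, $n$ samples and $M$ outputs, under the condition $P\ge nM$. The argument is that the neural tangent kernel (NTK) is singular only on a null set, and that the flow carries null sets to null sets. This controls only a finite time window $[0,T]$. The rate obtained is the least eigenvalue of the NTK in that window, and a trajectory can approach the singular set as $T\to\infty$.

A bounded trajectory can fail in two ways. It can converge to a spurious local minimum, and with real weights this happens at every width (Section \ref{sec:examples}). It can also converge to a saddle whose Hessian is positive semidefinite. Such saddles occur in deep networks, for instance where several layers vanish. The function $\theta\mapsto\theta^3$ on $\R$ shows that they can attract an open set, so even a landscape without spurious minima does not guarantee convergence.

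In this article we extend the measure-theoretic argument to infinite time, and obtain a general criterion for avoiding degenerate saddles. For complex weights the criterion holds regardless of the architecture, and both kinds of failure disappear.

\begin{theorem}[Informal]
Take any network that is holomorphic in its weights and whose NTK is invertible at one point. Draw the labels and the initialization from absolutely continuous distributions. With probability one, gradient flow either leaves every compact set or drives the loss to zero at an exponential rate.
\end{theorem}

The proof follows the volume of a set of trajectories along the flat directions of a saddle. If that volume cannot shrink to zero, the set cannot collapse onto the saddle. Holomorphy and generic labels bound the rate of shrinking by the \emph{square} of the local curvature. This rate is not obviously integrable in time. We show that it is integrable almost surely, because very few trajectories can linger where the curvature is large.

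\paragraph{Scope.}
The theorem covers complex-weight versions of fully connected, residual, convolutional, recurrent, graph and attention networks, with arbitrary weight sharing. The activation may be a polynomial, $\sin$, GELU, $\tanh$ or the sigmoid. The scale of the initialization is arbitrary, so feature learning is included. ReLU is not covered. The labels must be generic in $\C^{nM}$, which an arbitrarily small random perturbation ensures. The rate depends on the trajectory, and we give no lower bound on it.

\subsection{Comparison with Previous Works}

Lee et al.\ \cite{lee} and Panageas and Piliouras \cite{panageas} proved that strict saddles are almost surely avoided. The closest result for degenerate saddles is that of Achour, Hryniewicz and Westdickenberg \cite{achour}. They blow up the saddle and impose nondegeneracy conditions on the leading Taylor term. Our criterion does not involve the Taylor expansion, so it can be verified without classifying the critical points.

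On the landscape side, real networks have spurious minima even when they are wide \cite{yun,ding}. Nitta \cite{nitta} observed that complex weights turn many such minima into saddles. Liu \cite{liu} proved that shallow complex quadratic networks have none when the width is at least the input dimension, and conjectured the same for deeper networks and other analytic activations. Table \ref{table} lists these and some representative convergence results.

\begin{table}[h]
\centering\small
\caption{Earlier guarantees. Here $N$ is the input dimension.}
\label{table}
\begin{tabular}{|l|l|l|l|l|}
\hline
Paper & Architecture & Size & Initialization & Conclusion\\
\hline
\cite{du} & real, shallow & width $\Omega(n^6)$ & Gaussian & zero loss\\
\cite{chatterjee} & real, deep & $n\le N$ & special & zero loss\\
\cite{bombari} & real, deep & $P\ge n\,\mathrm{polylog}\,n$ & special & zero loss\\
\cite{wang} & real, general & full-rank layer & almost any & approximate stationarity\\
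\cite{liu} & complex, quadratic & width $\ge N$ & not studied & no spurious minima\\
Here & any holomorphic & full-rank NTK & almost any & zero loss if confined\\
Here & complex, quadratic & exact threshold & almost any & zero loss\\
Here & complex, deep CNN & exact threshold & almost any & zero loss\\
\hline
\end{tabular}
\end{table}

\paragraph{Borrowed ideas.}
Deducing almost sure behaviour from the divergence of a vector field goes back to Liouville and Poincar\'e; see Rantzer \cite{rantzer} for a modern form. Generic data are used to exclude bad critical points in \cite{boumal}. Lemma \ref{lem:generic} is in the spirit of the strict Thom condition of stratification theory \cite{loi}. We also use the center manifold reduction and \L ojasiewicz's theorem.

\paragraph{Contributions.}
\begin{itemize}
\item A saddle avoidance theorem for real analytic functions that allows non-isolated saddles of any order (Theorem \ref{thm:avoid}). Its core is the volume estimate in Lemma \ref{lem:volume}.
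\item Almost sure linear convergence of confined gradient flow and gradient descent for all holomorphic architectures (Theorem \ref{thm:main}). The limit has zero loss whenever the architecture can fit a set of labels of positive measure.
\item Unconditional convergence from almost every initialization for two nonlinear families, one of arbitrary depth, with no over-parametrization (Corollary \ref{cor:arch}).
\end{itemize}

\section{Setup and Preliminaries}

Let $L$ be real analytic on a connected open set $\Omega\subset\R^D$. Write $H=\nabla^2L$ and $g=\|\nabla L\|$, and let $\lambda_1(\theta)\le\dots\le\lambda_D(\theta)$ be the eigenvalues of $H(\theta)$. We study gradient flow (GF) and gradient descent (GD) with a fixed step $\eta>0$:
\[
\dot\theta_t=-\nabla L(\theta_t),\qquad\qquad \theta_{t+1}=\theta_t-\eta\nabla L(\theta_t).
\]
A GF trajectory is \emph{confined} if it stays in a compact subset of $\Omega$. A GD trajectory is \emph{confined} if it stays in a compact convex subset of $\Omega$ on which $\eta\|H\|<1$. Positive constants $c,C$ may change from line to line.

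A critical point $\theta_*$ is a \emph{strict saddle} if $\lambda_1(\theta_*)<0$. Otherwise $H(\theta_*)\succeq0$, and we put $k=\dim\ker H(\theta_*)$. In that case:
\begin{itemize}
\item $\theta_*$ is a \emph{Morse--Bott minimum} if the critical points near it form a $k$-dimensional manifold;
\item $\theta_*$ is \emph{nearly harmonic} if, on a neighbourhood of $\theta_*$,
\begin{equation}\label{eq:nh}
\lambda_1+\dots+\lambda_k\le C\,(\lambda_1^2+\dots+\lambda_k^2+g).
\end{equation}
\end{itemize}
For example, every critical point of a harmonic function is a strict saddle or is nearly harmonic.

A \emph{holomorphic network} is a holomorphic map $F:\Omega\to\C^{nM}$ on a connected open set $\Omega\subset\C^P$. We think of $F(\theta)=(f(X_1,\theta),\dots,f(X_n,\theta))$ as the outputs on fixed inputs, and use the loss
\[
L(\theta)=\tfrac12\|F(\theta)-y\|^2 .
\]
Gradients and Hessians are taken in $\C^P=\R^{2P}$, and $\langle\cdot,\cdot\rangle$ always denotes the real inner product. With $J=DF$ we have $\nabla L=J^*(F-y)$, and the NTK is $JJ^*$. Moreover $\langle Hv,v\rangle=\|Jv\|^2+\langle D^2F[v,v],F-y\rangle$. Since $D^2F$ is complex bilinear,
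\begin{equation}\label{eq:levi}
\langle Hv,v\rangle+\langle H(iv),iv\rangle=2\|Jv\|^2 .
\end{equation}
Let $\rho=\max_\Omega\rank_\C J\le\min(P,nM)$. If $\rho<nM$, then $F(\Omega)$ is null by Sard's theorem, and almost no labels can be fitted.

\begin{lemma}[Confined trajectories]\label{lem:loj}
A confined trajectory has finite length and converges to a critical point $\theta_*$. If $\theta_*$ is a Morse--Bott minimum, there is $\lambda_0>0$ such that
\begin{equation}\label{eq:rate}
L(\theta_t)-L(\theta_*)\le e^{-2\lambda_0t}\,\big(L(\theta_0)-L(\theta_*)\big)\qquad\text{for all }t\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot L=-g^2$ for GF, and $L(\theta_{t+1})\le L(\theta_t)-\frac\eta2g(\theta_t)^2$ for confined GD. The first claim is \L ojasiewicz's theorem \cite{loj} and its discrete version \cite{absil,attouch}. Near a Morse--Bott minimum, both $g^2$ and $L-L(\theta_*)$ are comparable to the squared distance to the critical manifold. Hence $g^2\ge c\,(L-L(\theta_*))$ for large $t$. This also holds on the remaining compact time interval, with a smaller $c$, because a trajectory that meets a critical point stays there.
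\end{proof}

\section{Main Results}

\begin{theorem}[Avoidance of degenerate saddles]\label{thm:avoid}
Let $L$ be real analytic, and consider GF or GD. For almost every $\theta_0$ the following holds. If the trajectory is confined, then its limit is not a strict saddle; and if its limit is nearly harmonic, then it is a Morse--Bott minimum.
\end{theorem}

\begin{proof}
For GD let $\Phi$ be one step and $h(\lambda)=1-\eta\lambda$. For GF let $\Phi$ be the time-one map, $\eta=1$ and $h(\lambda)=e^{-\lambda}$. Call a critical point \emph{bad} if it is a strict saddle, or is nearly harmonic but not a Morse--Bott minimum. For GD we consider only points with $\eta\|H\|<1$.

It suffices to show that each bad point $\theta_*$ has a neighbourhood $U_*$ such that the points whose whole $\Phi$-orbit lies in $U_*$ form a null set. Indeed, countably many such neighbourhoods cover the bad points, and an orbit converging to a bad point eventually stays in one of them. Preimages of null sets under $\Phi$ are null, because $\det D\Phi\ne0$ almost everywhere. For GD this holds since $\det D\Phi$ is analytic and is nonzero at a bad point.

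For a strict saddle, $U_*$ comes from the center-stable manifold theorem, as in \cite{lee,panageas}. So let $\theta_*$ be nearly harmonic and not a Morse--Bott minimum. Then $E=\ker H(\theta_*)$ has dimension $k\ge1$.

\emph{Step 1: reduction to the flat directions.} Near $\theta_*$,
\begin{equation}\label{eq:Phi}
c\,g(\theta)\le\|\Phi(\theta)-\theta\|\le C g(\theta),\qquad D\Phi=h(H)+O(g).
\end{equation}
This is immediate for GD. For the flow $\Phi_t$, the first part follows from $\Phi(\theta)-\theta=-\big(\int_0^1D\Phi_t(\theta)\,dt\big)\nabla L(\theta)$, where the integral is invertible at $\theta_*$. The second follows from the variational equation, since $\Phi_t(\theta)-\theta=O(g)$ for $t\le1$.

Thus $D\Phi(\theta_*)$ is the identity on $E$ and has eigenvalues in $(0,1)$ on $E^\perp$. Theorem \ref{thm:reduction} gives an embedding $\iota$, a submersion $\pi$ and a $C^2$ map $\phi=\mathrm{id}+Y$ near $0\in E$, with $\Phi\circ\iota=\iota\circ\phi$ and $\pi\circ\Phi=\phi\circ\pi$. By \eqref{eq:Phi}, $\|Y(u)\|$ is comparable to $g(\iota(u))$.

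\emph{Step 2: the derivative of the reduced map.} Evaluate $H$, $g$ and $\lambda_j$ at $\iota(u)$, and put $\mu=\max_{j\le k}|\lambda_j|$. Differentiating $\Phi\circ\iota=\iota\circ\phi$ and using $D\iota(\phi(u))=D\iota(u)+O(g)$ gives
\[
h(H)\,D\iota=D\iota\,D\phi+O(g).
\]
Let $\Pi$ be the orthogonal projection onto the span $E_u$ of the eigenvectors for $\lambda_1,\dots,\lambda_k$. It commutes with $H$ and is continuous at $u=0$. The map $T=\Pi\,D\iota:E\to E_u$ therefore satisfies $T^\top T\to I$ as $u\to0$. Applying $\Pi$ to the last display yields
\[
DY=T^{-1}(h(H)-I)\,T+O(g).
\]
Hence $\mu\le C(\|DY\|+g)$. Replacing $T^{-1}$ by $T^\top$ makes the main term symmetric and changes it by $o(1)\mu$. Finally, $h(\lambda)-1\ge-\eta\lambda$ and \eqref{eq:nh} give $\tr DY\ge-C(\mu^2+g)$. So $Y$ satisfies the hypotheses of Lemma \ref{lem:volume} below. Orbits that stay near $0$ have finite length by Lemma \ref{lem:loj}. Thus there is a ball $U\subset E$ such that almost every point whose $\phi$-orbit stays in $U$ is a fixed point.

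\emph{Step 3: the fixed points form a null set.} By the implicit function theorem, the points near $\theta_*$ at which $\nabla L\in E$ form a connected analytic $k$-manifold. It contains all nearby critical points. As $\theta_*$ is not a Morse--Bott minimum, $\nabla L$ does not vanish identically on it. The nearby critical points therefore have $k$-dimensional Hausdorff measure zero, and so do the fixed points of $\phi$.

After shrinking $U$, the set $A\subset E$ of all points whose $\phi$-orbit stays in $U$ is thus null. Take $U_*=\pi^{-1}(U)$. A point whose $\Phi$-orbit stays in $U_*$ lies in $\pi^{-1}(A)$, which is null because $\pi$ is a $C^1$ submersion.
\end{proof}

\begin{theorem}[Linear convergence for holomorphic networks]\label{thm:main}
Let $F$ be any holomorphic network, and consider GF or GD. For almost every $y\in\C^{nM}$ and almost every $\theta_0\in\Omega$ the following holds. If the trajectory is confined, it converges to a Morse--Bott minimum $\theta_*$ with $\rank J(\theta_*)=\rho$, at the linear rate \eqref{eq:rate}. If moreover the NTK is invertible at some point of $\Omega$, then $F(\theta_*)=y$ and
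\begin{equation}\label{eq:main}
\|y-F(\theta_t)\|\le e^{-\lambda_0t}\,\|y-F(\theta_0)\|\qquad\text{for all }t\ge0,
\end{equation}
with $\lambda_0>0$ independent of $t$.
\end{theorem}

\begin{proof}
Fix $y$ outside the null sets of Lemmas \ref{lem:generic} and \ref{lem:rank} below. By Lemma \ref{lem:harmonic}, every critical point is a strict saddle or is nearly harmonic. By Theorem \ref{thm:avoid}, almost every confined trajectory converges to a Morse--Bott minimum. Lemma \ref{lem:rank} gives the rank and Lemma \ref{lem:loj} gives the rate. If $\rho=nM$, then $J(\theta_*)^*$ is injective, so $\nabla L(\theta_*)=0$ forces $F(\theta_*)=y$.
\end{proof}

Theorem \ref{thm:avoid} also applies to real weights. Deep linear networks and tensor networks without weight sharing are affine in each single weight, so their outputs are harmonic functions of the weights.

\begin{corollary}[Flat saddles with real weights]
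Let $F$ be a nonconstant real model with harmonic coordinates, trained with the squared loss. For almost all real labels, almost no confined trajectory converges to a point where $H=0$.
\end{corollary}

\begin{proof}
We have $\tr H=\tr J^*J\le C(\|H\|+g)^2$ by Lemma \ref{lem:generic}, so such a point is nearly harmonic. If it were a Morse--Bott minimum, then $\nabla L$ would vanish near it. The same lemma would then give $J\equiv0$.
\end{proof}

It remains to prove the four lemmas. The first contains the dynamics.

\begin{lemma}[Volume cannot collapse]\label{lem:volume}
Let $Y$ be a $C^2$ vector field near $0\in\R^k$ with $Y(0)=0$ and $DY(0)=0$. Put $\phi=\mathrm{id}+Y$, $\delta=\|Y\|$ and $\kappa=\|DY\|$. Suppose that, as $u\to0$,
\[
\tr DY\ge-C(\kappa^2+\delta),\qquad \|DY-DY^\top\|\le o(1)\,\kappa+C\delta .
\]
Then there is a ball $U$ about $0$ for which the following set is null:
\[
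A=\Big\{u:\ \delta(u)>0,\ \ \phi^j(u)\in U\text{ for all }j\ge0,\ \ \sum_j\delta(\phi^j(u))<\infty\Big\}.
\]
\end{lemma}

\begin{proof}
Choose $U$ so small that on $2U$ we have $\kappa\le\frac12$ and $DY$ is $\Lambda$-Lipschitz. Then $\phi$ is injective on $2U$. Since $\log\det(I+DY)\ge\tr DY-k\kappa^2$, we may also assume
\begin{equation}\label{eq:det}
\log\det D\phi\ge-C_0(\kappa^2+\delta).
\end{equation}
Put $\gamma=1/(2k^2)$ and $\varepsilon=\gamma/16$. Fix $\beta>0$ with $7\beta\Lambda\le\varepsilon$, and let $r(u)=\beta\kappa(u)$. Call $a\in U$ \emph{slow} if $0<\delta(a)\le\kappa(a)^2$.

\emph{Step 1: slow points are unstable.} Let $a$ be slow, $\kappa_a=\kappa(a)$, and let $S$ be the symmetric part of $DY(a)$. If $U$ is small enough, the hypotheses give
\[
\|DY(a)-S\|\le\varepsilon\kappa_a,\qquad \tr S\ge-\varepsilon\kappa_a .
\]
The largest eigenvalue of $S$ is at least $\kappa_a/(2k)$. Otherwise the smallest would be at most $-(1-\varepsilon)\kappa_a$, and we would have $\tr S<-(\frac12-\varepsilon)\kappa_a$.

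It follows that one of the $k$ intervals $(j\gamma\kappa_a,(j+1)\gamma\kappa_a)$, $0\le j<k$, contains no eigenvalue. We get $b\ge0$ and an orthogonal $S$-invariant splitting $\R^k=E^+\oplus E^-$ with $E^+\ne0$, such that $S\succeq b+\gamma\kappa_a$ on $E^+$ and $-\frac12\preceq S\preceq b$ on $E^-$.

The ball $B_a=B(a,7r(a))$ lies in $2U$, because $\kappa_a\le\Lambda\|a\|$. On $B_a$ we have $\|DY-S\|\le\gamma\kappa_a/8$ and $\kappa\le2\kappa_a$. Suppose two points of $B_a$ differ by $w=w^++w^-$ with $\|w^-\|\le\|w^+\|$. Their images differ by a vector $\tilde w$ with $\|\tilde w-(I+S)w\|\le\frac14\gamma\kappa_a\|w^+\|$. Therefore
\[
\|\tilde w^+\|\ge(1+b+\tfrac34\gamma\kappa_a)\|w^+\|,\qquad
\|\tilde w^-\|\le(1+b+\tfrac14\gamma\kappa_a)\|w^+\| .
\]
So the condition $\|w^-\|\le\|w^+\|$ persists, and $\|w^+\|$ grows by a factor of at least $e^{\gamma\kappa_a/2}$ per step. The set of points that stay in $B_a$ for $T$ steps thus meets each line parallel to a fixed vector of $E^+$ in a set of diameter at most $14r(a)e^{-\gamma\kappa_aT/2}$. By Fubini's theorem,
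\begin{equation}\label{eq:stay}
\vol\{u:\ \phi^j(u)\in B_a\text{ for }0\le j\le T\}\le C\,r(a)^k\,e^{-\gamma\kappa_aT/2}.
\end{equation}

\emph{Step 2: few points linger.} Let $N_\tau$ be the set of slow points $u$ such that $\phi^j(u)\in B(u,r(u))$ for all $0\le j\le\tau/\kappa(u)$. By Vitali's covering lemma, there are disjoint balls $B(a,r(a))\subset2U$ with $a\in N_\tau$ whose fivefold enlargements cover $N_\tau$. If $u\in N_\tau\cap B(a,5r(a))$, then $\kappa(u)\le2\kappa_a$. So the orbit of $u$ stays in $B_a$ for $\lfloor\tau/(2\kappa_a)\rfloor$ steps. Summing \eqref{eq:stay} over the balls gives
\begin{equation}\label{eq:linger}
\vol N_\tau\le Ce^{-\gamma\tau/4}.
\end{equation}

\emph{Step 3: long lingering requires earlier contraction.} Write $u_j=\phi^j(u)$. For rational $q>0$ let
\[
A_q=\{u\in A:\ \delta(u)\ge q>\delta(u_j)\text{ for all }j\ge1\}.
\]
Every orbit in $A$ visits some $A_q$, so it suffices to show that each $A_q$ is null. By injectivity, the sets $\phi^j(A_q)$, $j\ge0$, are pairwise disjoint, and $\delta(u_j)>0$ for all $u\in A$ and all $j$. Put
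\[
I_j(u)=C_0\sum_{i<j}\big(\kappa(u_i)^2+\delta(u_i)\big),
\]
so that $\det D\phi^j(u)\ge e^{-I_j(u)}$ by \eqref{eq:det}. Consider the sets
\[
Z_{\tau,j}=\{u\in A_q:\ u_j\in N_\tau,\ I_j(u)\le\gamma\tau/8\}.
\]
For fixed $\tau$, the images $\phi^j(Z_{\tau,j})$ are disjoint subsets of $N_\tau$. By a change of variables and \eqref{eq:linger},
\[
\sum_j\vol Z_{\tau,j}\le e^{\gamma\tau/8}\vol N_\tau\le Ce^{-\gamma\tau/8}.
\]
This is summable over integers $\tau$. By the Borel--Cantelli lemma, for almost every $u\in A_q$ there is $\tau_*\ge1$ such that
\begin{equation}\label{eq:exit}
u_j\notin N_{\tau_j}\quad\text{for every }j,\qquad\text{where }\tau_j=\lceil\tau_*+8I_j(u)/\gamma\rceil .
\end{equation}

\emph{Step 4: the total contraction is finite.} Fix such a $u$. We cut its orbit into consecutive blocks $\{j,\dots,j+T-1\}$, and call $\ell=\sum_{i=j}^{j+T-1}\delta(u_i)$ the length of a block.

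If $u_j$ is not slow, take $T=1$. Then $\kappa(u_j)^2\le\ell$.

If $u_j$ is slow, let $T$ be the first time at which $u_{j+T}\notin B(u_j,r(u_j))$. Then $\ell\ge\beta\kappa(u_j)$, and $T\le\tau_j/\kappa(u_j)$ by \eqref{eq:exit}. Since $\kappa\le2\kappa(u_j)$ on the block,
\[
\sum_{i=j}^{j+T-1}\kappa(u_i)^2\le4\kappa(u_j)^2\,T\le4\tau_j\kappa(u_j)\le\frac{4\tau_j}{\beta}\,\ell .
\]

In both cases $1+I_{j+T}\le(1+I_j)(1+C_u\ell)$, with $C_u$ independent of the block. The lengths have a finite sum, so $\sup_jI_j(u)<\infty$. Hence $\sum_j\det D\phi^j(u)=\infty$ for almost every $u\in A_q$. On the other hand,
\[
\int_{A_q}\sum_j\det D\phi^j=\sum_j\vol\phi^j(A_q)\le\vol U<\infty .
\]
So $A_q$ is null.
\end{proof}

The next lemma uses generic labels but not the complex structure.

\begin{lemma}[The Hessian controls the Jacobian]\label{lem:generic}
Let $F$ be real analytic and $L=\frac12\|F-y\|^2$. For almost every $y$ and every compact $Q\subset\Omega$ there is $C$ such that
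\begin{equation}\label{eq:star}
\|J(\theta)v\|\le C\big(\|H(\theta)v\|+g(\theta)\|v\|\big)\qquad\text{for all }\theta\in Q\text{ and all }v .
\end{equation}
\end{lemma}

\begin{proof}
Countably many balls cover $\Omega$, so we may fix a closed ball $Q$. All sets and maps below are then globally subanalytic, and Theorem \ref{thm:tame} applies. For $s>0$ put
\[
m(s,y)=\max\Big\{\frac{\|J(\theta)v\|}{\|H(\theta,y)v\|+s}:\ \theta\in Q,\ \|v\|=1,\ g(\theta,y)\le s\Big\},
\]
with $m=0$ if there is no admissible $\theta$. Choose maximizers $\theta_s(y)$ and $v_s(y)$ that are globally subanalytic in $(s,y)$. Let $\Gamma_s(y)=\nabla_\theta L(\theta_s(y),y)$, so that $\|\Gamma_s\|\le s$. Extend these maps by zero where they are undefined.

Fix $s$. At almost every $y$ with $m(s,y)>0$ we may differentiate in $y$:
\[
D\Gamma_s=H\,D\theta_s-J^* .
\]
Taking adjoints and applying them to $v=v_s(y)$ gives $\|Jv\|\le\|D\theta_s\|\,\|Hv\|+\|D\Gamma_s\|$. Hence
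\[
m(s,y)\le\|D\theta_s(y)\|+\|D(\Gamma_s/s)(y)\|\qquad\text{for almost every }y.
\]
The coordinates of $\theta_s$ and $\Gamma_s/s$ are bounded independently of $s$. On each line parallel to an axis they are piecewise monotone, and the number of pieces is bounded independently of $s$ and of the line. So their partial derivatives have uniformly bounded integrals over any fixed cube. The same is then true of $m(s,\cdot)$.

For each $y$, the function $m(\cdot,y)$ is monotone near $0$, so it has a limit in $[0,\infty]$ as $s\to0$. By Fatou's lemma this limit is finite for almost every $y$. Since also $m(s,y)\le\max_Q\|J\|/s$, we get $\sup_sm(s,y)<\infty$. Now take $s=g(\theta)$, or let $s\to0$ if $g(\theta)=0$.
\end{proof}

\begin{lemma}[Degenerate critical points are nearly harmonic]\label{lem:harmonic}
Let $F$ be holomorphic and let $y$ satisfy \eqref{eq:star}. Every critical point $\theta_*$ with $H(\theta_*)\succeq0$ is nearly harmonic and satisfies $\ker H(\theta_*)=\ker J(\theta_*)$.
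\end{lemma}

\begin{proof}
At $\theta_*$, \eqref{eq:star} gives $\ker H\subset\ker J$. Identity \eqref{eq:levi} and $H\succeq0$ give the reverse inclusion. In particular the real dimension $k$ of this kernel is even.

Let $\theta$ be near $\theta_*$ and $\mu=\max_{j\le k}|\lambda_j(\theta)|$. On the span of the first $k$ eigenvectors of $H(\theta)$, \eqref{eq:star} gives $\|Jv\|\le C(\mu+g)\|v\|$. By the min-max principle, the $k$ smallest eigenvalues of $J^*J$, as a real operator, are at most $C^2(\mu+g)^2$. This operator is complex linear, so the corresponding orthonormal eigenvectors can be chosen as $v_1,iv_1,\dots,v_{k/2},iv_{k/2}$. The sum $\lambda_1+\dots+\lambda_k$ is the least trace of $H$ on a $k$-dimensional subspace. By \eqref{eq:levi},
\[
\lambda_1+\dots+\lambda_k\le2\sum_{j\le k/2}\|Jv_j\|^2\le kC^2(\mu+g)^2,
\]
which implies \eqref{eq:nh}.
\end{proof}

\begin{lemma}[Minima have maximal rank]\label{lem:rank}
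Let $F$ be holomorphic. For almost every $y$, every Morse--Bott minimum $\theta_*$ has $\rank J(\theta_*)=\rho$.
\end{lemma}

\begin{proof}
Assume \eqref{eq:star}, and suppose that $\rho_*=\rank J(\theta_*)<\rho$. Choose $\rho_*$ coordinates $\xi$ of $F$ and $P-\rho_*$ coordinates $\zeta$ of $\theta$ that together form a holomorphic chart from a neighbourhood of $\theta_*$ onto a polydisc. The chart can be taken from a countable family that does not depend on $y$. So it suffices to bound the set of labels for one chart. After reordering the outputs, write $F=(\xi,\Psi(\xi,\zeta))$ and $y=(y',y'')$.

Let $V$ be a small connected piece of the critical manifold through $\theta_*$. Along $V$ we have $H\succeq0$, and the tangent space is $\ker H=\ker J$ by Lemma \ref{lem:harmonic}. So $F$ is constant on $V$, and $V$ has real dimension $2(P-\rho_*)$. Hence $V$ is an open subset of a slice $\{\xi=\xi_*\}$. By analytic continuation, $F$ is constant and $\nabla L=0$ on the whole slice.

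The first fact says that $\xi_*$ lies in $B=\{\xi:\partial_\zeta\Psi(\xi,\cdot)\equiv0\}$. If $B$ contained every $\xi$, then $J$ would have rank $\rho_*$ on an open set, contradicting $\rho_*<\rho$. So $B$ lies in the zero set of a nonzero holomorphic function. It is therefore null, and it is empty if $\rho_*=0$.

The second fact, applied at the center $\zeta_0$ of the $\zeta$-polydisc, reads
\[
y'=\xi_*+\partial_\xi\Psi(\xi_*,\zeta_0)^*\big(\Psi(\xi_*,\zeta_0)-y''\big).
\]
Thus for each $y''$, the vector $y'$ lies in the image of $B$ under a smooth map into $\C^{\rho_*}$. That image is null, and Fubini's theorem finishes the proof.
\end{proof}

\begin{corollary}[Specific architectures]\label{cor:arch}
Take complex weights, a scalar output, almost any real inputs in dimension $N$, almost any complex labels and almost any initialization.
\begin{enumerate}
\item (DNN) For a fully connected $\tanh$ or sigmoid network with biases and an affine output layer, of any depth and widths, with $P\ge n$, every confined GF or GD trajectory satisfies \eqref{eq:main}.
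\item (Quadratic network) Let $f(X,W)=\sum_{j=1}^m(w_j^\top X)^2$ with $m\le N$ and $n\le Nm-\binom m2$. Then GF satisfies \eqref{eq:main}.
\item (Deep CNN) Let $f(X,\theta)=w_d*\sigma(\cdots\sigma(w_1*X))$ with $\sigma(t)=t^p$. The convolutions are one-dimensional, single-channel and unpadded, with any filter sizes and strides. If $n=P-d+1$, then GF satisfies \eqref{eq:main}. If $n>P-d+1$, then GF converges linearly to a local minimum.
\end{enumerate}
Parts 2 and 3 do not assume confinement. In all three parts, almost no labels can be fitted once $n$ exceeds the stated threshold.
\end{corollary}

\begin{proof}
Suppose that, at some real $\theta$, the analytic functions $X\mapsto\partial f(X,\theta)/\partial\theta_j$ span a space of dimension at least $n$. Then $J(\theta)$ has rank $n$ for some inputs, and hence for almost all inputs.

For part 1, Grohs and Tr\"odler \cite[Theorem 1.3]{grohs} prove that these $P$ functions are linearly independent for almost every real parameter of a $\tanh$ network. A sigmoid network is an affine reparametrization of a $\tanh$ network. Let $\Omega$ be the set of complex weights for which no training pre-activation is a pole. It is connected, since it is obtained by removing a proper analytic subset for each layer in turn. Theorem \ref{thm:main} applies.

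In part 2, at a matrix $W$ of rank $m$, the derivatives span the quadratic forms $X^\top(VW^\top+WV^\top)X$. These form a space of dimension $Nm-\binom m2$. Confinement is Theorem \ref{thm:quadratic}. Part 3 follows from Theorem \ref{thm:cnn}.

Finally, $\rho$ is at most $P$, $Nm-\binom m2$ and $P-d+1$ in the three cases. The last bound comes from the $d-1$ rescaling symmetries.
\end{proof}

\section{Counterexamples}\label{sec:examples}

Three examples show that the hypotheses of Theorem \ref{thm:main} are needed.

\paragraph{Real weights.}
Let $f(X,\theta)=\sum_{j=1}^ma_j(w_j^\top X)^2$ with real weights, which belongs to the class considered in \cite{jakhmola}. Take $n\le N(N+1)/2$ generic inputs and any $m\ge n$. The $n\times m$ feature matrix has rank $n$ for generic $w_j$, so the NTK is generically invertible and all labels can be fitted.

Let all labels be negative, and start in the open set where $\sqrt2\,a_j>\|w_j\|$ for all $j$. GF conserves $2a_j^2-\|w_j\|^2$, so every $a_j$ stays positive and every output stays nonnegative. Then $\frac{d}{dt}\|a\|^2=-2\langle F-y,F\rangle\le0$. The trajectory is bounded, and its loss never falls below $\frac12\|y\|^2$. So the infinite-time version of the claim in \cite{jakhmola} fails at every such width.

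\paragraph{Exceptional labels.}
The map $F(u,v)=(u,u^2v)$ on $\C^2$ has rank $2$ when $u\ne0$. For $y=(0,1)$ we have $L\ge\frac12+\frac12|u|^2(1-2|v|)$. The points with $u=0$ and $|v|<\frac12$ are spurious Morse--Bott minima, and they attract an open set.

\paragraph{Escape to infinity.}
A Fatou--Bieberbach map $\C^2\to\C^2$ is entire, has an invertible Jacobian everywhere, and can omit an open set \cite{rosay}. For almost all labels in that set, Theorem \ref{thm:main} shows that almost every GF trajectory is unbounded.

\section{Conclusion and Future Directions}

A volume argument can control gradient training for infinite time, even near highly degenerate saddles. For holomorphic networks with generic labels and an invertible NTK, it leaves escape from every compact set as the only possible failure of gradient flow. Otherwise the flow almost surely interpolates at a linear rate, with no more parameters than interpolation requires.

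We have not proved that escape has probability zero for all complex polynomial networks. We conjecture that it does. Our proof uses finite length and finite volume, and both fail at infinity. Escape does occur for real networks \cite{kranz}. Two further questions are to bound $\lambda_0$ for random data, and to decide whether \eqref{eq:nh} can be weakened to $\lambda_k\le C(\max(-\lambda_1,0)+g)$. The weaker condition would bring more real architectures within reach.

\begin{thebibliography}{99}\small
\bibitem{absil} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{achour} E. M. Achour, U. L. Hryniewicz and M. Westdickenberg. Avoidance of non-strict saddle points by blow-up. arXiv:2511.23268.
\bibitem{attouch} H. Attouch, J. Bolte and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.} 137, 2013.
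\bibitem{bombari} S. Bombari, M. H. Amani and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
\bibitem{boumal} N. Boumal, V. Voroninski and A. Bandeira. The non-convex Burer--Monteiro approach works on smooth semidefinite programs. \emph{NeurIPS}, 2016.
\bibitem{chatterjee} S. Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462.
\bibitem{ding} T. Ding, D. Li and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. \emph{Math. Oper. Res.} 47, 2022.
\bibitem{dries} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{du} S. S. Du, X. Zhai, B. P\'oczos and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{grohs} P. Grohs and M. Tr\"odler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
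\bibitem{hps} M. Hirsch, C. Pugh and M. Shub. \emph{Invariant Manifolds}. Springer, 1977.
\bibitem{jakhmola} Y. Jakhmola. Gradient flow convergence guarantee for general neural network architectures. arXiv:2509.23887.
\bibitem{kranz} J. Kranz, D. Gallon, S. Dereich and A. Jentzen. SAD neural networks: divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.
\bibitem{lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht. Gradient descent converges to minimizers. arXiv:1602.04915.
\bibitem{liu} X. Liu. Neural networks with complex-valued weights have no spurious local minima. arXiv:2103.07287.
\bibitem{loi} T. L. Loi. Verdier and strict Thom stratifications in o-minimal structures. \emph{Illinois J. Math.} 42, 1998.
\bibitem{loj} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 1984.
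\bibitem{nitta} T. Nitta. Local minima in hierarchical structures of complex-valued neural networks. \emph{Neural Networks} 43, 2013.
\bibitem{panageas} I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: non-isolated critical points and invariant regions. arXiv:1605.00405.
\bibitem{rosay} J.-P. Rosay and W. Rudin. Holomorphic maps from $\C^n$ to $\C^n$. \emph{Trans. Amer. Math. Soc.} 310, 1988.
\bibitem{shahverdi} V. Shahverdi, G. L. Marchetti and K. Kohn. On the geometry and optimization of polynomial convolutional networks. \emph{AISTATS}, 2025.
\bibitem{shilnikov} L. P. Shilnikov, A. L. Shilnikov, D. V. Turaev and L. O. Chua. \emph{Methods of Qualitative Theory in Nonlinear Dynamics, Part I}. World Scientific, 1998.
\bibitem{wang} Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364.
\bibitem{yun} C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. \emph{ICLR}, 2019.
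\end{thebibliography}

\appendix
\section{Auxiliary Results}

\begin{theorem}[Center manifold reduction]\label{thm:reduction}
Let $\Phi$ be a $C^\infty$ diffeomorphism near a fixed point $\theta_*$. Suppose that $D\Phi(\theta_*)$ is the identity on a subspace $E$, and that it preserves $E^\perp$ and has all its eigenvalues there inside the unit circle. Then there are a $C^2$ map $\phi$ and a $C^2$ embedding $\iota$ defined near $0\in E$, and a $C^1$ submersion $\pi$ from a neighbourhood of $\theta_*$ into $E$, such that $\iota(0)=\theta_*$, $D\iota(0)$ is the inclusion of $E$, and
\[
\pi\circ\iota=\mathrm{id},\qquad\Phi\circ\iota=\iota\circ\phi,\qquad\pi\circ\Phi=\phi\circ\pi
\]
near these points.
\end{theorem}

\begin{proof}
See \cite[Chapter 5]{shilnikov}, and \cite{hps} for the general theory. The map $\iota$ parametrizes a center manifold, and $\pi$ projects along the strong stable foliation.
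\end{proof}

\begin{theorem}[Globally subanalytic sets]\label{thm:tame}
The globally subanalytic sets include the semialgebraic sets and the graphs of analytic functions restricted to closed balls in their domains. They are closed under first-order definitions. A globally subanalytic family of nonempty sets has a globally subanalytic selection. The boundary of a globally subanalytic set is null, and a globally subanalytic map is $C^1$ outside a null set. In a globally subanalytic family of functions of one variable, each function is piecewise continuous and monotone, with a uniformly bounded number of pieces.
\end{theorem}

\begin{proof}
See \cite{dries}.
\end{proof}

\begin{theorem}\label{thm:quadratic}
For the quadratic network of Corollary \ref{cor:arch}, almost all real inputs and all labels with no zero entry, every GF trajectory is bounded.
\end{theorem}

\begin{proof}
Let $W\in\C^{N\times m}$ have columns $w_j$. Put $z_i=W^\top X_i$, $F_i=z_i^\top z_i$, $r=F-y$ and $R=\sum_i\bar r_iX_iX_i^\top$. Then $\nabla L=2\overline{RW}$ and $\frac{d}{dt}W^*W=-4\operatorname{Re}(W^\top RW)$. So $\operatorname{Im}W^*W$ is conserved, while $F$ stays bounded. Whenever $\|W\|$ is large along a trajectory, $W/\|W\|$ is therefore close to the compact set
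\[
Z=\{W:\ \|W\|=1,\ F(W)=0,\ W^*W\text{ is real}\}.
\]
We claim that near each $W_0\in Z$, for every $r\in\C^n$,
\begin{equation}\label{eq:indep}
\Big\|\sum_i\bar r_iX_iz_i^\top\Big\|\ge c\sum_i|r_i|\,\|z_i\| .
\end{equation}

Let $I=\{i:W_0^\top X_i=0\}$ and $\mathcal V_I=\{V:V^\top X_i=0\text{ for }i\in I\}$. For $i\notin I$ we have $W_0W_0^\top X_i\ne0$. Indeed, $\ker W_0=\ker W_0^*W_0$ is closed under conjugation. So if $z=W_0^\top X_i$ satisfied $W_0z=0$, then $\|z\|^2=X_i^\top W_0\bar z=0$.

For each $I$, fix the inputs indexed by $I$ and consider the map $(W,(X_i)_{i\notin I})\mapsto(F_i)_{i\notin I}$ with $W\in\mathcal V_I$. It is a submersion on the open set where $WW^\top X_i\ne0$ for all $i\notin I$, because $\partial F_i/\partial X_i=2WW^\top X_i$. By parametric transversality, for almost all complex inputs the differentials $dF_i|_{\mathcal V_I}$, $i\notin I$, are independent at every zero in this open set. The exceptional inputs form a constructible null set. They thus lie in an algebraic hypersurface, and almost all real inputs are not exceptional.

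Pairing the sum on the left of \eqref{eq:indep} with $V\in\mathcal V_I$ gives $\frac12\sum_{i\notin I}\bar r_i\,dF_i[V]$. Near $W_0$, the left side therefore bounds $c|r_i|$ for each $i\notin I$. It then also bounds $c\|\sum_{i\in I}\bar r_iX_iz_i^\top\|$. The inputs $X_i$, $i\in I$, lie in a proper subspace, so they are linearly independent by general position. This proves \eqref{eq:indep}.

By compactness, homogeneity and $\|z_i\|^2\ge|F_i|$, we get $g^2\ge c\sum_i|r_i|^2|F_i|$ on the part of the trajectory outside a large ball. If $|F_i|\ge|y_i|/2$, then $|r_i|^2\le C|r_i|^2|F_i|$. Otherwise $|r_i|\ge|y_i|/2$, and $\big||r_i|^2-|y_i|^2\big|\le C|r_i|^2|F_i|$. So $g^2\ge c\dist(L,\Sigma)$, where $\Sigma$ is the finite set of subset sums of the numbers $\frac12|y_i|^2$. The length of the trajectory outside the ball is at most
\[
C\int_0^{L(W(0))}\dist(s,\Sigma)^{-1/2}\,ds<\infty .\qedhere
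\]
\end{proof}

\begin{theorem}\label{thm:cnn}
For the convolutional network of Corollary \ref{cor:arch}, $n\ge P-d+1$ and almost all real inputs, every GF trajectory is bounded. If $n=P-d+1$, then $\rho=n$.
\end{theorem}

\begin{proof}
If all filters are nonzero, then $f(\cdot,\theta)\not\equiv0$; compare \cite{shahverdi}. Indeed, by induction the units of each layer are distinct shifts of one nonconstant polynomial. A nontrivial combination of them depends on the rightmost input variable of the rightmost unit used.

The network is homogeneous of degree $p_l=p^{d-l}$ in $w_l$. So the equations $F_1=\dots=F_j=0$ define a subvariety of the product $\mathcal P$ of the projective spaces of the filters, and $\dim\mathcal P=P-d$. Choose a point on each irreducible component of this subvariety. For almost every $X_{j+1}$, the function $F_{j+1}$ is nonzero at these points, so the dimension drops. After $P-d+1$ inputs the subvariety is empty. By compactness,
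\[
\|F(\theta)\|\ge c\prod_l\|w_l\|^{p_l}.
\]
Euler's identity gives $\frac{d}{dt}\|w_l\|^2/p_l=-2\langle F-y,F\rangle$, which does not depend on $l$. If one filter were unbounded along a trajectory, all filters would be large at the same times. This is impossible because $F$ stays bounded.

If $n=P-d+1$, then $F$ induces a morphism $\mathcal P\to\mathbb P^{n-1}$ between varieties of equal dimension. It is defined by sections of the ample bundle $\mathcal O(p_1,\dots,p_d)$, so it is finite and hence surjective. By homogeneity $F$ maps onto $\C^n$, and Sard's theorem gives $\rho=n$.
\end{proof}

\end{document}
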